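# When Does Per-Step Resampling Explore? A Martingale Duality for Behavior Foundation Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Online task inference with behavior foundation models (BFMs) is run with a new random task embedding at every step, but its regret guarantees hold the embedding fixed for a whole episode. We characterize which within-episode perturbation laws explore efficiently, for exact BFMs and perturbation paths drawn afresh in each episode.

Our first results cover every law with finite mean, when regression is updated between episodes and rewards may include a known additive term. The worst-case one-episode trade-off between regret and exploration equals the amount by which the law fails to be generated by a martingale that may rewind its own history. This quantity yields upper and lower bounds on the worst-case regret over $n$ episodes.

For Gaussian laws with i.i.d. coordinates and purely linear rewards, we obtain an explicit dichotomy, which also holds when regression is updated at every step. Fix the horizon and the temporal covariance. If the covariance satisfies a second-order cone condition, the usual inflation gives regret $\widetilde O(d^{3/2}\sqrt n)$ in dimension $d$. Otherwise, under any polynomial inflation and for large $d$, some instance forces linear regret over $e^{\Omega(d)}$ episodes. In particular, $1/f^\alpha$ noise started from rest satisfies the condition at all horizons if and only if $2\le\alpha\le4$.

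## 1 Introduction

A behavior foundation model provides a policy $\pi_z$ for every reward $\langle\phi(s),z\rangle$ in the span of a feature map (Borsa et al., 2019; Touati & Ollivier, 2021). In online task inference, the agent learns an unknown reward weight by choosing embeddings $z$ and observing the rewards that follow. Rupf et al. (2026) choose embeddings by optimism or Thompson sampling. Anonymous (2027) proposes ESOR-BFM, which samples them from an optimistically recentered ensemble.

Both papers run algorithms that reselect the embedding at every step, and both prove regret bounds only for variants that select it once per episode. Rupf et al. report faster learning with per-step selection. Yet independent resampling at every step is known to defeat deep exploration, because the agent abandons its plans before completing them (Russo et al., 2018). Between these extremes lies every other way of correlating perturbations over time. This leads to the following question: *Exactly which random sequences of task embeddings explore efficiently in every environment?*

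We show that the answer is a martingale property, and that strong temporal correlation is not enough. An exact BFM plans as though its current embedding will never change. An environment can profit from a predictable change by offering a plan and then charging the agent to abandon it, while revealing nothing about the task. Our contributions, all for exact BFMs and paths drawn independently across episodes, are as follows.

- **Exact duality.** For every law with finite mean, the worst-case one-episode excess of regret over exploration equals a *martingale defect*, whose definition involves no environment (Theorem 1). The defect also bounds the worst-case $n$-episode regret from both sides (Theorem 2). These results allow a known reward term and update the regression between episodes.
- **Classification of Gaussian schemes.** For linear rewards and i.i.d. coordinates, each fixed temporal covariance gives either $\widetilde O(d^{3/2}\sqrt n)$ regret or worst-case linear regret for exponentially long. Second-order cone programs decide which (Theorem 3). To our knowledge, the positive half is the first regret bound for BFM task inference in which both the embedding and the regression change at every step.
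- **Consequences.** Among these Gaussian schemes, those of constant variance pass the test only if they never move. Colored noise fails when it is too rough and, at long horizons, also when it is too smooth. Outside the Gaussian class, covariance does not determine the outcome (Section 5).

## 2 Related Work

**Task Inference for Behavior Foundation Models.** With one embedding per episode, Rupf et al. (2026) prove $\widetilde O(d\sqrt n)$ regret for exact optimism, and Anonymous (2027) proves $\widetilde O(d^{3/2}\sqrt n)$ for ESOR-BFM. Bagot et al. (2026) study per-step optimism under a different regret criterion and leave a sublinear bound open. We study randomized rules that do not evaluate successor features.

**Randomized and Deep Exploration.** Abeille & Lazaric (2017) analyze linear Thompson sampling through convexity and a constant probability of optimism. We use both ideas. Janz et al. (2026) and Hwang & Oh (2026) obtain the same rate for ensembles, and Gopalan (2026) reaches $O(d\sqrt n)$ for fixed action sets. These bandit results concern a single decision per round.

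In MDPs, the standard prescription is to hold a sample for an episode (Osband et al., 2019). Xu et al. (2022) prove Bayesian guarantees for resampling at geometric times. Osband et al. (2016) propose autocorrelated perturbations for continual learning, and Eberhard et al. (2023) study colored action noise empirically. We know of no earlier necessary and sufficient condition on the temporal law.

**Duality and Time Inconsistency.** Comparing one-round regret with information follows Russo & Van Roy (2016) and Foster et al. (2021). Our agent is a naive replanner in the sense of Strotz (1955), and its exploitation resembles that studied by Eliaz & Spiegler (2006). Summing incentive constraints along cycles or flows comes from mechanism design (Rochet, 1987; Cai et al., 2016). Theorem 1 is analogous to the equivalence between absence of arbitrage and existence of a martingale measure (Harrison & Kreps, 1979).

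## 3 Preliminaries

**Notations.** We write $[t]=\{1,\dots,t\}$ and $g_{i:t}=(g_i,\dots,g_t)$. Norms are Euclidean. For a vector measure $b$, $|b|$ is its variation measure, and $\nu^+$ is the positive part of a signed measure $\nu$. All spaces and maps are Borel.

**Markov decision process.** An episode starts at $s_0\sim d_0$ and has $H$ steps. States record the time, and action sets may depend on the state. At step $t\in[H]$, the agent picks $z_t\in\mathbb R^d$, acts according to $\pi_{z_t}(\cdot\mid s_{t-1})$, reaches $s_t$, and observes a reward $r_t$. Returns are undiscounted. The realized successor feature is $\Psi=\sum_{t=1}^H\phi(s_t)$.

**Assumption 1.**

- **(A1) Exact BFM.** For every $z\in\mathbb R^d$, the policy $\pi_z$ is optimal from every state for the reward $r_0+\langle\phi,z\rangle$. Here $r_0$ is a known bounded function of the state.
- **(A2) Rewards.** We have $r_t=r_0(s_t)+\langle\phi(s_t),z_r\rangle+\eta_t$, where the noises are independent, centered and $\sigma$-sub-Gaussian.
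- **(A3) Boundedness.** We have $\|\phi\|\le1$ and $\|z_r\|\le S$.

An *affine instance* is an MDP, BFM and task satisfying these conditions. It is *linear* if $r_0=0$, which is the reward model of Rupf et al. (2026) and Anonymous (2027).

**Task Inference.** The regret $R_n$ is the expected shortfall in return relative to $\pi_{z_r}$, summed over $n$ episodes. We use the confidence radius
$$\beta_n=S+\sigma\sqrt{d\log(1+nH)+2\log n}.$$

## 4 Path Sampling and Martingale Duality

### 4.1 Algorithm

A scheme is specified by a law $P$ on paths $g=(g_1,\dots,g_H)\in(\mathbb R^d)^H$ with $m(P):=\mathbb E_P\sum_t\|g_t\|<\infty$.

> **Algorithm 1: Path sampling.** In each episode $k$:
>
> 1. From earlier episodes, form $V_k=I+\sum\phi\phi^\top$ and $\hat z_k=V_k^{-1}\sum\phi\,(r-r_0)$.
> 2. Draw $g\sim P$ independently of the past.
> 3. At step $t$, use $z_t=\hat z_k+V_k^{-1/2}g_t$.

We call this the *frozen rule*. The *online rule* instead uses
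$$z_t=\hat z_{k,t}+V_{k,t}^{-1}V_k^{1/2}g_t,$$
where $V_{k,t}$ and $\hat z_{k,t}$ also include the first $t-1$ observations of the current episode.

**Rewinding.** A *node* is a sequence of at most $H$ vectors in $\mathbb R^d$. The empty sequence is the root $o$, and sequences of length $H$ are leaves. Fix $\xi\in\mathbb R^d$, which represents the normalized estimation error. The *position* $x_w$ of a node $w$ is its last entry, with $x_o=\xi$.

There is an edge $w\to v$ if $v=o$, or if $v$ is obtained by appending one vector to a prefix of $w$. The prefix may be empty or all of $w$. Thus a move either returns to the root, or rewinds any number of steps and then advances by one.

**Definition 1 (Martingale defect).** A *circulation* is a finite measure $y$ on edges whose two marginals agree and which satisfies $\int\|x_w\|\,dy<\infty$. It *covers* $P$ if $y\ge P\otimes\delta_o$. Its *drift* is the vector measure
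$$b(A)=\int\mathbb 1\{w\in A\}\,(x_v-x_w)\,y(dw,dv).$$
For $\kappa\ge0$, let $D_\kappa(P,\xi)$ be the infimum of the total mass of $(|b|-\kappa P)^+$ over circulations covering $P$.

A circulation describes a stationary random walk on nodes. It has zero defect when its position is a martingale away from the leaves and its drift at the leaves has density at most $\kappa$ with respect to $P$.

### 4.2 Main Results

**Theorem 1 (Martingale duality).** *Under the frozen rule, for every $P$ with $m(P)<\infty$, every $\xi$ and every $\kappa\ge0$,*
$$\sup\big\{R_1-\kappa\,\mathbb E\|\Psi\|\big\}=D_\kappa(P,\xi).$$
*The supremum is over affine instances with $z_r=\xi$ and $\|\Psi\|\le1$ on every trajectory.*

For the $n$-episode problem, define
$$K_N(P,\rho)=\inf\{\kappa>0:\ D_\kappa(P,\xi)\le\kappa/N\ \text{ for all }\|\xi\|\le\rho\}.$$

**Theorem 2 (Regret of an arbitrary scheme).** *Under the frozen rule, the supremum of $R_n$ over affine instances satisfies*
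$$K_n(P,S)\ \le\ \sup R_n\ \le\ 3H\sqrt{dn\log(1+nH)}\;K_{\sqrt n}(P,\beta_n)+2H\big(\beta_n+2\sigma+m(P)\big).$$

**Discussion of Theorem 2.** Suppose rewards are noiseless, so that $\beta_n=S$, and that $S$ and $m(P)$ are polynomial in $d$ and $H$. Then a family of schemes has regret $\mathrm{poly}(d,H)\,n^{1-\Omega(1)}$ if and only if $K_N(P,S)\le\mathrm{poly}(d,H)\,N^{1-\Omega(1)}$. With noise, the condition is necessary at radius $S$ and sufficient at radius $\beta_n$. The theorem characterizes polynomial learning but does not determine the exact exponent.

For Gaussian laws there is a finite-dimensional criterion. Let $C\succeq0$ be an $H\times H$ matrix with $C_{11}=1$. Write $C=LL^\top$, where $L$ is lower triangular with nonnegative diagonal, and column $j$ vanishes whenever $L_{jj}=0$. The Gaussian scheme with covariance $C$ and inflation $\beta$ is
$$g_t=\beta\sum_{j\le t}L_{tj}\varepsilon_j,\qquad \varepsilon_j\overset{\text{iid}}{\sim}\mathcal N(0,I_d).$$
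Let $L_t$ denote row $t$. For $a\in\mathbb R^H$, put
$$h_i(a)=\sum_{j<i}L_{ij}a_j+L_{ii}\|a_{i:H}\|.$$

**Definition 2 (Lure).** A *lure at time $t<H$* is a vector $a$ supported on $[t]$ such that
$$\max_{i\le t}h_i(a)\le L_ta\qquad\text{and}\qquad L_{t+1}a<L_ta. \tag{1}$$

By homogeneity, deciding whether a lure exists takes $H-1$ second-order cone feasibility problems.

**Theorem 3 (Gaussian dichotomy).** *Consider the Gaussian scheme on linear instances.*

*(a) Suppose $C$ has no lure and $\beta\ge\beta_n$. In every dimension, the frozen rule satisfies*
$$R_n\le13\,\beta H\sqrt{C_{HH}\,d(d+25)\,n\log(1+nH)}+2HS.$$
*The online rule satisfies the same bound with $13$ replaced by a constant depending only on $C$.*

*(b) Suppose $C$ has a lure. There is $c=c(C)>0$ such that, for all $d\ge1/c$ and $\beta\ge1$, some instance with $\|z_r\|=1$ and noiseless rewards forces both rules to incur*
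$$R_n\ge cn\qquad\text{whenever }\ \beta^2d\le n\le e^{cd}.$$

**Discussion of Theorem 3.** With $\beta=\beta_n$, part (a) gives the $\widetilde O(d^{3/2}\sqrt n)$ rate known for episodic ESOR-BFM. The vector $a$ describes a plan whose successor feature points along $\sum_ja_j\varepsilon_j$, and $h_i(a)$ is the most that such a plan can appear to be worth at step $i$. A lure is a plan whose apparent value sets a record and then predictably falls. The theorem says that a single plan of this kind is the only obstruction.

## 5 Consequences

We apply the theorems to three questions.

(i) Can a Gaussian scheme move while keeping its marginal distribution fixed?

(ii) Which noise colors pass the test of Theorem 3?

(iii) Does covariance decide the matter for non-Gaussian schemes?

### 5.1 Moving Requires Growing Variance

**Corollary 1.** *Every martingale covariance is lure-free. Every lure-free covariance satisfies $C_{HH}\ge1+\sum_{t<H}\|L_{t+1}-L_t\|^2$. Hence a Gaussian scheme of constant variance is lure-free only if $g_1=\dots=g_H$.*

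*Proof.* For a martingale, $L_{t+1}a=L_ta$ whenever $a$ is supported on $[t]$. The inequality follows from Lemma 3(a) in the appendix. ∎

For example, $C_{it}=1+(\min\{i,t\}-1)/H$ gives a lure-free scheme that moves at every step and has $C_{HH}<2$.

### 5.2 Colored Noise

Following Kasdin (1995), generate $1/f^\alpha$ noise from rest by taking $L_{tj}=c_{t-j}$, where $\sum_kc_kB^k=(1-B)^{-\alpha/2}$ and $\alpha\ge0$.

**Corollary 2.** *For $2\le\alpha\le4$ there is no lure at any horizon. For $\alpha<2$ there is a lure whenever $H\ge2$. For $\alpha>4$ there is a lure for all sufficiently large $H$.*

*Proof.* Put $\gamma=\alpha/2$, so that $c_0=1$ and $c_k=c_{k-1}(k+\gamma-1)/k$. If $\gamma<1$, then $a=(1,0,\dots,0)$ is a lure at time $1$.

Let $1\le\gamma\le2$. Then $(1-B)^\gamma=1-\gamma B+\sum_{k\ge2}p_kB^k$, with $p_k\ge0$ and $\sum_{k\ge2}p_k=\gamma-1$. Suppose $a$ is supported on $[t]$ and satisfies the first condition in (1). Put $y_i=L_ia$, with $y_i=0$ for $i\le0$. Since $y_i\le h_i(a)$ and $0\le h_1(a)$, we have $y_i\le y_t$ for all $i\le t$. Inverting the filter and using $a_{t+1}=0$ gives
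$$y_{t+1}-y_t=\sum_{k\ge2}p_k(y_t-y_{t+1-k})\ge0.$$
So $a$ is not a lure.

Let $\gamma>2$, and take $a=(1,-1-\epsilon,0,\dots)$ with $0<\epsilon\le1$. Then $h_1(a),h_2(a)\le\gamma+2$. For $i\ge3$,
$$h_i(a)=L_ia=c_{i-2}\Big(\frac{\gamma-1}{i-1}-\epsilon\Big).$$
Since $c_k\asymp k^{\gamma-1}$, some term of this sequence exceeds $\gamma+2$ when $\epsilon$ is small. The sequence is eventually negative, so it has a last maximizer $t$. Then $a$ is a lure at time $t$ whenever $H>t$. ∎

### 5.3 Beyond Gaussian Paths

**Corollary 3.** *Let $g_1\sim\mathcal N(0,\beta^2I)$. Suppose either that $g$ is a martingale, or that each later step redraws from $\mathcal N(0,\beta^2I)$ with probability $1/H$ and otherwise keeps the current vector. Then, for $\|\xi\|\le\beta$,*
$$D_\kappa(P,\xi)\le\mathbb E\big(170(\|g_H\|+\beta)-\kappa\big)_+.$$

*Proof.* If $\xi=0$, put $Q=P$. Otherwise, the event $E=\{\langle g_1,\xi\rangle\ge2\beta\|\xi\|\}$ has probability above $1/44$. The mean of $g_1$ given $E$ is a positive multiple of $\xi$ with norm at least $2\beta$. So for some $\lambda\in[0,44]$, the measure $Q=(1+\lambda\mathbb 1_E)P$ satisfies $\int(g_1-\xi)\,dQ=0$. In both cases $P\le Q\le45P$.

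For a martingale, integrate the closed walk
$$o\to g_{1:1}\to g_{1:2}\to\dots\to g_{1:H}\to o \tag{2}$$
against $Q$. This circulation covers $P$, and its drift is $(\xi-g_H)Q$.

For the second scheme, insert a detour after each $g_{1:t}$ with $t<H$: append copies of $g_t$ until reaching a leaf $\bar g^t$, then rewind to $g_{1:t+1}$. Drift now occurs only at leaves. The move out of $\bar g^t$ has conditional mean $-g_t/H$. The image of $Q$ under $g\mapsto\bar g^t$ is at most $(1-1/H)^{-(H-1)}Q\le eQ$. Hence $|b|\le(\|g_H-\xi\|+e\|g_H\|)\,Q$, and $45(1+e)<170$. ∎

For the second scheme, Gaussian concentration gives $K_N(P,\beta)=O(\beta\sqrt{d+\log N})$. With $\beta=\beta_n$ and fixed $H$, Theorem 2 then gives $\widetilde O(d^{3/2}\sqrt n)$ regret. Its covariance is $C_{it}=(1-1/H)^{|i-t|}$, which has a lure for $H\ge2$. The Gaussian scheme with the same marginals and the same covariance therefore fails.

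## 6 Conclusion

For exact BFMs, a rewinding martingale governs whether a perturbation law explores, and for Gaussian laws with i.i.d. coordinates the criterion is an explicit test on the covariance.

Our lower bounds use continuous action sets and choose how the BFM breaks ties. The constants in Theorem 3(b), and in the online part of Theorem 3(a), depend on the covariance and hence on the horizon. Persistent ensembles and successor-feature search fall outside Algorithm 1, so we do not determine the regret of ESOR-BFM itself.

## A Regret Guarantees for Path Sampling

### A.1 Technical Ingredients

**Normalization.** Condition on the history before episode $k$ and substitute $z=\hat z_k+V_k^{-1/2}x$. The result is an affine instance with features $\tilde\phi=V_k^{-1/2}\phi$, known reward $\tilde r_0=r_0+\langle\phi,\hat z_k\rangle$, and task $\xi=\xi_k:=V_k^{1/2}(z_r-\hat z_k)$. In these coordinates, the frozen rule uses the embeddings $g_1,\dots,g_H$. Put $I_k=\sum_t\|\tilde\phi(s_t)\|^2\le H$.

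**Plans.** For a node $w$ of length $t$, let $\pi^w$ use the entries of $w$ in the first $t$ steps and use $x_w$ thereafter. Define
$$\ell_w(x)=\mathbb E^{\pi^w}\sum_{i=1}^H\big(\tilde r_0(s_i)+\langle\tilde\phi(s_i),x\rangle\big),\qquad \psi_w=\nabla\ell_w,\qquad Y_w=\ell_w(x_w).$$
The *gap* of an edge is
$$\Gamma(w,v)=Y_v-\ell_w(x_v)=Y_v-Y_w-\langle\psi_w,x_v-x_w\rangle. \tag{3}$$
For a leaf $g$, the quantity $\Delta(g):=\Gamma(g,o)$ is the expected regret of the episode given the path $g$. Also, $\|\psi_w\|\le H$ and $\mathbb E_P\|\psi_g\|^2\le H\,\mathbb E_PI_k$.

The following lemmas are proved in Appendix A.3.

**Lemma 1 (Weak duality).** *Every edge has $\Gamma\ge0$. Moreover,*
$$\mathbb E_P\Delta\le\kappa\,\mathbb E_P\|\psi_g\|+D_\kappa(P,\xi)\sup_w\|\psi_w\|,\qquad \Delta(g)\le2H\Big(\|\xi\|+\sum_t\|g_t\|\Big).$$

**Lemma 2 (Realization).** *For each $D<D_\kappa(P,\xi)$, some affine instance with $z_r=\xi$ has $R_1-\kappa\mathbb E\|\Psi\|>D$. Its features vanish before the last step and have norm $0$ or $1$.*

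**Lemma 3 (Geometry of lures).**

*(a) If there is no lure before time $t$, then $\|L_{i+1}\|^2\ge\|L_i\|^2+\|L_{i+1}-L_i\|^2$ for all $i<t$.*

*(b) If there is a lure, there are $\tau\le t<H$ and a vector $a$ supported on $\{j\le\tau:L_{jj}>0\}$, with $a_\tau\ge0$, such that*
$$L_\tau a>\max\{0,\ L_{t+1}a,\ h_1(a),\dots,h_{\tau-1}(a)\}.$$

*(c) If there is no lure, there is $M=M(C)\ge0$ such that, for all $t<H$ and all $a$ supported on $[t]$,*
$$L_ta-L_{t+1}a\le M\big(\max_{i\le t}h_i(a)-L_ta\big).$$

### A.2 Proofs of Main Theorems

#### A.2.1 Proof of Theorem 1

In the first episode, the normalization is the identity and $\mathbb E_P\|\psi_g\|\le\mathbb E\|\Psi\|$. Lemma 1 gives the upper bound, and Lemma 2 gives the lower bound. ∎

#### A.2.2 Proof of Theorem 2

**Lower bound.** Let $0<\kappa<K_n(P,S)$. Some $\xi$ with $\|\xi\|\le S$ has $D_\kappa(P,\xi)>\kappa/n$. Lemma 2 gives an instance with $R_1>\kappa(p+1/n)$, where $p$ is the probability of seeing a nonzero feature in the first episode.

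Until such a feature is seen, $V_k=I$ and $\hat z_k=0$, so each episode repeats the first in distribution. All other episodes have nonnegative conditional regret. Since $(1-p)^n\le1/(1+np)$,
$$R_n\ge R_1\sum_{k=0}^{n-1}(1-p)^k\ge\frac{nR_1}{1+np}>\kappa.$$

**Upper bound.** Let $\kappa>K_{\sqrt n}(P,\beta_n)$. When $\|\xi_k\|\le\beta_n$, Lemma 1 bounds the conditional regret of episode $k$ by $\kappa(\sqrt{H\mathbb E_PI_k}+H/\sqrt n)$. By Lemma 5 and Cauchy–Schwarz,
$$\sum_k\mathbb E\sqrt{H\,\mathbb E_PI_k}\le H\sqrt{2dn\log(1+nH)}. \tag{4}$$
These episodes therefore contribute at most $3\kappa H\sqrt{dn\log(1+nH)}$.

Integrating the tail in Lemma 4 gives $\mathbb E[\|\xi_k\|\mathbb 1\{\|\xi_k\|>\beta_n\}]\le(\beta_n+2\sigma)/n$. By the last bound of Lemma 1, the remaining episodes contribute at most $2H(\beta_n+2\sigma+m(P))$. ∎

#### A.2.3 Proof of Theorem 3(a)

Episodes with $\|\xi_k\|>\beta$ contribute at most $2HS$ in total, by Lemma 4. Fix an episode with $\|\xi\|\le\beta$, and first consider the frozen rule.

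**Apparent values increase.** Fix $\zeta\in\{0,2\xi/\beta\}$. For $\mu\in\mathbb R^H$, let $\mathbb E_\mu$ denote expectation under independent $\varepsilon_j\sim\mathcal N(\mu_j\zeta,I)$. Put
$$F_t=\max_{\|\mu\|\le1}\mathbb E_\mu Y_{g_{1:t}}.$$
The maximum exists because $Y$ has at most linear growth. We show by induction that $F_1\le\dots\le F_H$.

Suppose $F_1\le\dots\le F_t$. Let $\mu$ attain $F_t$, with $\mu_j=0$ for $j>t$. Put $w=g_{1:t}$, and define $a_j=\beta\,\mathbb E_\mu\langle\psi_w,\varepsilon_j\rangle$ for $j\le t$ and $a_j=0$ otherwise.

For $i\le t$, choose a unit vector $(\lambda_i,\dots,\lambda_t)$ with $\sum_j\lambda_ja_j=\|a_{i:H}\|$. Let $v$ be the node of length $i$ generated by the innovations
$$\varepsilon_1,\ \dots,\ \varepsilon_{i-1},\ \sum_{j=i}^t\lambda_j\varepsilon_j.$$
These are independent Gaussians with identity covariance. Their shift vector $(\mu_{1:i-1},\sum_j\lambda_j\mu_j)$ has norm at most $1$, so $\mathbb E_\mu Y_v\le F_i$. Since $w\to v$ is an edge, taking expectations in $\Gamma(w,v)\ge0$ gives
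$$F_i\ge F_t+h_i(a)-L_ta. \tag{5}$$
Thus $a$ satisfies the first condition in (1). There is no lure, so $L_{t+1}a\ge L_ta$. As $\varepsilon_{t+1}$ is centered and independent of $w$, the edge $w\to g_{1:t+1}$ gives
$$F_{t+1}\ge F_t+L_{t+1}a-L_ta. \tag{6}$$
Hence $F_{t+1}\ge F_t$.

**One-episode regret.** The edge $o\to g_{1:1}$, with $\mu_1=1$, gives $F_1\ge\ell_o(\beta\zeta)$. Taking $\zeta=0$ yields $\mathbb E_PY_g\ge\ell_o(0)$. Taking $\zeta=2\xi/\beta$ yields a $\mu$ with $\|\mu\|\le1$ and $\mathbb E_\mu Y_g\ge\ell_o(2\xi)$.

Now $\ell_o$ is affine, $\Delta\ge0$, and $Y_g=\ell_o(\xi)-\Delta(g)+\langle\psi_g,g_H-\xi\rangle$. Adding the two inequalities gives
$$\mathbb E_P\Delta\le(\mathbb E_P+\mathbb E_\mu)\Delta\le(\mathbb E_P+\mathbb E_\mu)\langle\psi_g,g_H-\xi\rangle. \tag{7}$$

Let $\Lambda$ be the density of the shifted innovations with respect to the centered ones. Lemma 3(a) gives $C_{tt}\ge1$. Completing the square,
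$$\mathbb E_P\big[\Lambda^2\|g_t-\xi\|^2\big]=e^{\|\mu\|^2\|\zeta\|^2}\,\mathbb E_{2\mu}\|g_t-\xi\|^2\le e^4\beta^2C_{tt}(d+25). \tag{8}$$
Applying Cauchy–Schwarz to (7) gives
$$\mathbb E_P\Delta\le(1+e^2)\,\beta\sqrt{C_{HH}(d+25)}\,\sqrt{H\mathbb E_PI_k}.$$
Summing with (4) proves the bound for the frozen rule.

**The online rule.** Write $\tilde\phi_j=\tilde\phi(s_j)$ and $A_t=\sum_{j<t}\tilde\phi_j\tilde\phi_j^\top$. The normalized embedding at step $t$ is $g_t+e_t$, where
$$e_t=(I+A_t)^{-1}\Big(A_t(\xi-g_t)+\sum_{j<t}\tilde\phi_j\eta_j\Big).$$
Redefine $\pi^w$ to run the online rule along the entries of $w$ and then follow $\pi_{x_w}$. Optimal action values are $H$-Lipschitz in the embedding. The argument of Lemma 1 therefore gives $\Gamma(w,v)\ge-2H\,\mathbb E^{\pi^v}\|e_i\|$ when $v$ has length $i\ge1$. We still have $\Delta\ge0$, and $e_1=0$.

Let $\delta=2H\sup\mathbb E_\mu\|e_i\|$, with the supremum over $i$, $\|\mu\|\le1$ and both values of $\zeta$. We have $\|A_i\|^2\le HI_k$ and $\mathbb E_P\|\sum_{j<i}\tilde\phi_j\eta_j\|^2\le\sigma^2\mathbb E_PI_k$. Cauchy–Schwarz, (8), $\mathbb E_P\Lambda^2\le e^4$ and $\sigma\le2\beta$ then give
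$$\delta\le O_C(\beta\sqrt d)\sqrt{\mathbb E_PI_k}.$$

Inequalities (5) and (6) now hold with $\delta$ subtracted on the right. Put $G_t=\max_{i\le t}F_i-F_t$. Lemma 3(c) gives $G_{t+1}\le(1+M)(G_t+\delta)$, so $F_H\ge F_1-H(1+M)^H\delta$. Hence (7) holds with the extra term $2H(1+M)^H\delta$. Summing with (4) completes the proof. ∎

#### A.2.4 Proof of Theorem 3(b)

Take $\tau,t,a$ from Lemma 3(b). Choose $p,q>0$ with
$$h_i(a)<p<L_\tau a\quad(i<\tau),\qquad L_{t+1}a<p-q. \tag{9}$$
When $\tau=1$, the first condition is just $p<L_\tau a$. Rescale so that $\|a\|,p,q\le1$.

Write $\mathbb R^d=\mathbb Ru_0\oplus\mathbb R^{d'}$, where $d'=d-1$ and $u_0$ is a unit vector. Set $z_r=u_0$. For an embedding $z=(z^0,z')$, put $x=z'/(\beta\sqrt{d'})$.

**The instance.** The agent makes the following decisions.

- At each step $i\le\tau$ with $L_{ii}>0$, it announces a unit vector $u_i\in\mathbb R^{d'}$ orthogonal to its earlier announcements.
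- At step $\tau$, it also chooses *safe* or *enter*.
- If it entered, it chooses *quit* or *finish* at step $t+1$.

Every state $s_1$ has feature $u_0$. All other features vanish, except at the last state:

| Outcome | Last feature | Twice its value under $z$ |
|---|---|---|
| safe | $0$ | $0$ |
| quit | $-qu_0/2$ | $-qz^0$ |
| finish | $-pu_0$ or $\sum_ja_ju_j/(\beta\sqrt{d'})$, equally likely | $\sum_ja_j\langle u_j,x\rangle-pz^0$ |

Let $x^\perp$ be the component of $x$ orthogonal to the earlier announcements. Let $\pi_z$ be an optimal policy that announces $x^\perp/\|x^\perp\|$ whenever doing so is optimal. Under $z_r$, the safe outcome is optimal and quitting loses $q/2$.

**A typical episode.** Every feature lies in one of the two summands, so the Gram matrix is block diagonal. Its first entry in episode $k$ is at least $k$. Its second block $V'$ changes only at the last step, and the second block of the estimate is zero. Under either rule, the embedding at step $i$ therefore satisfies
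$$|z_i^0-1|\le\frac1k+\frac{|g_i^0|}{\sqrt k},\qquad x_i=\sum_jL_{ij}\tilde\varepsilon_j,\qquad \tilde\varepsilon_j=\frac{V'^{-1/2}\varepsilon_j'}{\sqrt{d'}}.$$
Call the episode *typical* if $|z_i^0-1|\le\epsilon$ for all $i$ and the Gram matrix of $(\tilde\varepsilon_j)$ is within $2\epsilon$ of the identity in operator norm. We claim that, for small $\epsilon=\epsilon(C)\le1/2$, the agent quits in every typical episode.

Suppose all earlier announcements were normalized residuals. They are then the Gram–Schmidt vectors of $(\tilde\varepsilon_j:L_{jj}>0)$. Consequently $\langle u_j,x_i\rangle=L_{ij}+O_C(\epsilon)$, and $\|x_i^\perp\|=L_{ii}+O_C(\epsilon)$ for $i\le\tau$. We compare the doubled values in the table using (9).

- At a step $i<\tau$, every way of finishing has value at most $h_i(a)-p+O_C(\epsilon)<0$, by Cauchy–Schwarz. Quitting also has negative value. So the safe outcome is optimal, all announcements tie, and the agent announces the residual.
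- At step $\tau$, any required announcement is again the residual, which maximizes the finishing value because $a_\tau\ge0$. That value is $L_\tau a-p+O_C(\epsilon)>0$, so the agent enters.
- At step $t+1$, finishing has value $L_{t+1}a-p+O_C(\epsilon)<-qz^0_{t+1}$, so the agent quits.

**Cumulative regret.** Let $k_0=\lfloor\epsilon\beta^2d'\rfloor$. Each finish adds at most $1/(\beta^2d')$ to the trace of $V'$. Thus $I\preceq V'\preceq(1+\epsilon)I$ as long as no episode after $k_0$ has ended in a finish.

Under this condition, an episode $k>k_0$ is typical except with probability $e^{-2cd}$, for small $c=c(C)$ and $d\ge1/c$. This follows from concentration of the Gram matrix of $H$ standard Gaussian vectors, and from $g_i^0/\sqrt k$ having variance at most $C_{ii}/(\epsilon d')$.

For $n\le e^{cd}$, the agent therefore quits in all episodes $k_0<k\le n$ with probability at least $1/2$. If also $n\ge\beta^2d$, then $n-k_0\ge n/2$, so $R_n\ge qn/8$. Taking $c\le q/8$ completes the proof. ∎

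### A.3 Proofs of Technical Lemmas

#### A.3.1 Proof of Lemma 1

Let $w\to v$, where $v$ has length $i\ge1$. The policies $\pi^w$ and $\pi^v$ agree for the first $i-1$ steps, after which $\pi^v$ is optimal for $x_v$. Hence $\Gamma(w,v)\ge0$. If $v=o$, then $\pi^v$ is optimal for $x_v$ from the start, and the same conclusion holds.

Let $y$ be a circulation covering $P$. Its marginals agree, so the $Y$ terms in (3) cancel:
$$\mathbb E_P\Delta\le\int\Gamma\,dy=-\int\langle\psi_w,b(dw)\rangle\le\int\|\psi_w\|\,d|b|.$$
The first bound follows from $|b|\le\kappa P+(|b|-\kappa P)^+$. The second follows by summing (3) around the walk (2). ∎

#### A.3.2 Proof of Lemma 2

**Step 1: Compact support.** Let $P'$ be the restriction of $P$ to paths in the ball of radius $R\ge\|\xi\|$. Definition 1 also applies to this subprobability measure. Covering $P-P'$ by the walks (2) shows that
$$D_\kappa(P,\xi)\le D_\kappa(P',\xi)+2\int\Big(\|\xi\|+\sum_t\|g_t\|\Big)\,d(P-P').$$
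Since $\Delta\ge0$, the omitted paths lower the objective of an instance with $\|\Psi\|\le1$ by at most $\kappa$ times their probability. Both errors vanish as $R\to\infty$. It therefore suffices to attain $D':=D_\kappa(P',\xi)$ under $P'$, for large $R$. From now on, nodes have entries in this ball, so the node and edge sets are compact.

**Step 2: Minimax.** Let $\mathcal U$ be the convex set of pairs $(Y,\psi)$ of continuous functions on nodes with $Y_o=0$ and $\|\psi\|\le1$. Define $\Gamma$ by the last expression in (3), and put
$$J=\int\big(\Gamma(g,o)-\kappa\|\psi_g\|\big)\,dP'.$$
For a finite measure $y'$ on edges, let $y=y'+P'\otimes\delta_o$, with drift $b$. Then
$$J+\int\Gamma\,dy'=\int(Y_v-Y_w)\,dy-\int\langle\psi,db\rangle-\kappa\int\|\psi\|\,dP'.$$
If the marginals of $y$ differ, the supremum over $\mathcal U$ is infinite. Otherwise, by Lusin's theorem, it equals the mass of $(|b|-\kappa P')^+$. In either case it is at least $D'$.

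Apply Lemma 6 to the weak-* compact set of measures $y'$ with mass at most $j$. This gives $(Y^j,\psi^j)\in\mathcal U$ with
$$J_j-j\delta_j\ge D'-1/j,\qquad \delta_j:=\max_{w\to v}\big(-\Gamma^j(w,v)\big)_+.$$
Summing gaps around (2) gives $J_j\le2R(H+1)+H\delta_j$. Since $D'\ge0$, it follows that $\delta_j\to0$ and $\liminf J_j\ge D'$. The forward edges and the edges to $o$ also give $|Y_w^j|\le H(2R+\delta_j)$.

**Step 3: Exact constraints.** Define
$$f_w^j(x)=\max_{w'}\big\{Y^j_{w'}+\langle\psi^j_{w'},x-x_{w'}\rangle\big\},$$
where $w'$ ranges over the nodes having $w$ as a prefix. Each $f_w^j$ is convex, and is supported at every point by a member of a fixed compact convex set $\mathcal L$ of affine functions with slope norm at most $1$. At a leaf, $f_w^j$ is affine.

Every extension of $w$ has an edge to each child $v$ of $w$, and every node has an edge to $o$. Therefore
$$f_v^j\le f_w^j,\qquad f_w^j(x_v)\le f_v^j(x_v)+\delta_j,\qquad 0\le f_o^j(\xi)\le\delta_j. \tag{10}$$
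Moreover, $J_j=\int(-f_g^j(\xi)-\kappa\|\nabla f_g^j\|)\,dP'$. This expression is concave in $f^j$, and the properties just listed are preserved by convex combinations.

For each $t$ and rational $x$, the variables $f^j_{g_{1:t}}(x)$ are uniformly bounded. By weak compactness in $L^2(P')$ and Mazur's lemma, some convex combinations of tails of the sequence converge almost everywhere, simultaneously for all such $t$ and $x$. The common Lipschitz bound extends the convergence to all $x$.

Call a node *good* if convergence holds at all its prefixes, and denote the limit by $f_w$. Almost every leaf is good. On good nodes, (10) holds with $\delta_j=0$, and compactness preserves support by $\mathcal L$. Bounded convergence gives
$$\int\big(-f_g(\xi)-\kappa\|\nabla f_g\|\big)\,dP'\ge D'. \tag{11}$$

**Step 4: The instance.** Start at $o$. At a good node $w$ that is not a leaf, the agent may move to any good child. It may instead exit with any $\ell\in\mathcal L$ satisfying $\ell\le f_w$. An exit leads, without further choices, to a last state with $r_0+\langle\phi,\cdot\rangle=\ell$. A good leaf $g$ has $r_0+\langle\phi,\cdot\rangle=f_g$. All earlier states have zero reward and features.

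The optimal value at $w$ under embedding $x$ is $f_w(x)$: no outcome exceeds it, and an exit attains it. Let $\pi_x$ move to the child $(w,x)$ when that child is good. This is optimal by (10). Otherwise, let it take the lexicographically first optimal exit.

For $P'$-almost every $g$, the agent reaches the leaf $g$, with regret $-f_g(\xi)$ and $\Psi=\nabla f_g$. By (11), this instance attains $D'$.

Finally, replace each nonzero last feature $\phi$ by $\phi/\|\phi\|$ with probability $\|\phi\|$, and by $0$ otherwise. This changes neither the values nor $\mathbb E\|\Psi\|$. ∎

#### A.3.3 Proof of Lemma 3

Each $h_i$ is sublinear, and $h_i(a)\le\|L_i\|\|a\|$ by Cauchy–Schwarz.

**(a)** Suppose inductively that $\|L_1\|\le\dots\le\|L_i\|$, with $i<t$. Then $a=L_i^\top$ satisfies the first condition in (1) at time $i$. It is not a lure, so $\langle L_{i+1}-L_i,L_i\rangle\ge0$. This is the claimed inequality.

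For the other two parts, suppose there is no lure before time $t$, and let $\tau$ be the first index with $L_\tau=L_t$. By (a), rows $\tau,\dots,t$ are equal and all earlier rows are strictly shorter. Hence columns $\tau+1,\dots,t$ vanish, and
$$h_i(L_t^\top)\le\|L_t\|^2\quad(i\le t),\qquad\text{strictly for }i<\tau. \tag{12}$$
Setting to zero the entries of $a$ that index vanishing columns leaves $La$ unchanged and increases no $h_i(a)$. We may therefore assume that $a$ is supported on $\{j\le\tau:L_{jj}>0\}$. In that case,
$$h_\tau(a)-L_ta=L_{\tau\tau}(|a_\tau|-a_\tau),\qquad h_i(a)=L_ta\quad(\tau<i\le t). \tag{13}$$

**(b)** Take a lure with minimal $t$. By (13), $a_\tau\ge0$. Also $L_ta\ge h_1(a)=\|a\|>0$. Add a small positive multiple of $L_t^\top$ to $a$. By (12), the inequalities for $i<\tau$ become strict, while the other required inequalities persist.

**(c)** Put $\omega=\max_{i\le t}h_i(a)-L_ta\ge0$. If $a_\tau<0$, replace it by $0$. By (13), this moves $a$ by $O_C(\omega)$ and makes $h_i(a)=L_ta$ for $\tau\le i\le t$.

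By (12), adding a further multiple $O_C(\omega)$ of $L_t^\top$ produces a vector $a'$ satisfying the first condition in (1). There is no lure, so $L_{t+1}a'\ge L_ta'$. The claim follows because $a'$ is within $O_C(\omega)$ of $a$. ∎

### A.4 Auxiliary Lemmas

**Lemma 4 (Theorem 2 of Abbasi-Yadkori et al., 2011).** *With probability at least $1-\delta$, for all $k$,*
$$\|V_k^{1/2}(z_r-\hat z_k)\|\le S+\sigma\sqrt{\log\det V_k+2\log(1/\delta)}.$$
*Since $\log\det V_k\le d\log(1+nH)$ for $k\le n$, it follows that $\mathbb P(\|\xi_k\|>\beta_n+\sigma u)\le e^{-u^2/2}/n$ for all $u\ge0$.*

**Lemma 5 (Elliptical potential).** *Almost surely, $\sum_{k\le n}I_k\le2Hd\log(1+nH)$.*

*Proof.* Since $0\le I_k\le H$, we have $\log\det V_{k+1}-\log\det V_k\ge\log(1+I_k)\ge I_k/(2H)$. Sum over $k$. ∎

**Lemma 6 (Special case of Sion, 1958).** *Let $\mathcal Y$ and $\mathcal U$ be convex subsets of topological vector spaces, with $\mathcal Y$ compact. If $F(y,u)$ is continuous and convex in $y$, and continuous and concave in $u$, then $\min_y\sup_uF=\sup_u\min_yF$.*
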